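# Faster Deterministic Learning of DNF with Membership Queries under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a deterministic algorithm that learns any DNF with $\mathsf{poly}(n)$ terms on $n$ variables from membership queries under the uniform distribution. For error $1/\mathsf{poly}(n)\le\epsilon\le 1/2$, its running time is

$$n^{O\left(\log\log n\;+\;\log(1/\epsilon)/\log\log\log n\right)}.$$

This is $n^{O(\log\log n)}$ at inverse-polylogarithmic error and $n^{o(\log n)}$ at inverse-polynomial error. Oh [Oh20] obtained the bounds $n^{\tilde O(\log n\log^2(1/\epsilon))}$ and $n^{\tilde O(\log n\log(1/\epsilon))}$, and reached $n^{O(\log\log n\log(1/\epsilon))}$ by assuming an ideal pseudorandom generator. We need no unproved assumption. Our queries are nonadaptive and our hypothesis is a DNF.

The main step is a new pseudorandom set for DNFs, which can be listed within the same time bound. We then show how to learn a DNF from its values on shifts of this set.

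**Keywords:** Disjunctive Normal Form; Membership queries; Derandomization; Pseudorandom generators; Fourier transform

# Chapter 1. Introduction

## 1.1 Introduction

A DNF formula is an OR of terms, and a term is an AND of literals. The learnability of DNFs with polynomially many terms has been studied since Valiant introduced the PAC model [Val84]. Here the learner may ask for the value of the target at any input, and the error of its hypothesis is measured under the uniform distribution. The learner uses no random bits and must succeed on every target.

With randomness the problem is well understood. Verbeurgt [Ver90] and Linial, Mansour and Nisan [LMN93] gave quasipolynomial algorithms that use random examples. Kushilevitz and Mansour [KM93] used queries to locate large Fourier coefficients, and Mansour [Man95] deduced an $n^{O(\log\log n)}$ time algorithm for constant error. Jackson's Harmonic Sieve [Jac97] runs in polynomial time. Recently Gheorghiu [Ghe27] obtained polynomial time even for agnostic learning, at inverse-polylogarithmic error.

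Deterministic algorithms have been much slower. Sitharam [Sit95] learned constant depth circuits in quasipolynomial time. The main theorem of Oh's thesis [Oh20] learns DNFs in time $n^{\tilde O(\log n\log^2(1/\epsilon))}$, and its Theorem 4.2.1 saves a factor $\log(1/\epsilon)$ in the exponent. Its Theorem 6.0.3 reaches $n^{O(\log\log n\log(1/\epsilon))}$, assuming a pseudorandom generator (PRG) for DNFs with logarithmic seed length.

Any substantial improvement needs a new pseudorandom object. Run a deterministic learner with Boolean hypotheses on the constant function 1. Its queries must include a zero of every target that is zero on more than a $2\epsilon$ fraction of inputs. Otherwise one hypothesis would be $\epsilon$-close to both functions. The queries therefore form a hitting set for CNFs.

To our knowledge, the smallest published hitting sets come from the PRG of De, Etesami, Trevisan and Tulsiani [DETT10], refined by Tal [Tal17]. Their size bound is $n^{O(\log n\log\log n)}$ even for constant $\epsilon$. Faster deterministic algorithms are known for counting and finding satisfying assignments [GMR13, ST17], but they read the formula, which a learner cannot do.

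## 1.2 Our Results

Logarithms are to base two. Throughout, $n\ge2$, $s\ge 1$ and $0<\epsilon\le1/2$. Put

$$w=\lceil\log(16s/\epsilon)\rceil,\qquad \Lambda=w\log w+\frac{w\log(1/\epsilon)}{\log\log w}.$$

**Main Theorem.** *There is a deterministic algorithm that, given $n,s,\epsilon$ and membership queries to a DNF $f:\{0,1\}^n\to\{0,1\}$ with at most $s$ terms, runs in time $\mathsf{poly}(n)\,2^{O(\Lambda)}$ and outputs a DNF $g$ with at most $\lceil s\ln(8/\epsilon)\rceil$ terms such that, for uniform $x$,*

$$\mathbb E[(f(x)-g(x))^2]=\Pr[f(x)\ne g(x)]\le\epsilon .$$

*The set of queries depends only on $n$, $s$ and $\epsilon$.*

For $s=\mathsf{poly}(n)$, the deterministic running times compare as follows. Each entry is the exponent of $n$.

| | $\epsilon$ constant | $\epsilon=1/\log n$ | $\epsilon=1/n$ |
|---|---|---|---|
| [Oh20], Main Theorem | $\tilde O(\log n)$ | $\tilde O(\log n)$ | $\tilde O(\log^3 n)$ |
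| [Oh20], Theorem 4.2.1 | $\tilde O(\log n)$ | $\tilde O(\log n)$ | $\tilde O(\log^2 n)$ |
| [DETT10] with a search over all short terms | $O(\log n\log\log n)$ | $O(\log n\log\log n)$ | $O(\log n\log\log n)$ |
| [Oh20], assuming an ideal PRG | $O(\log\log n)$ | $O((\log\log n)^2)$ | $O(\log n\log\log n)$ |
| This paper | $O(\log\log n)$ | $O(\log\log n)$ | $O(\log n/\log\log\log n)$ |

The theorem follows from two lemmas.

**Main Lemma 1.** *A multiset $\mathcal G$ of points of $\{0,1\}^n$ that $\epsilon$-fools every DNF with at most $s$ terms can be listed deterministically in time $\mathsf{poly}(n)\,2^{O(\Lambda)}$.*

For polynomial size and inverse-polylogarithmic error, this corresponds to seed length $O(\log n\log\log n)$.

**Main Lemma 2.** *Given a multiset $\mathcal G$ that $(\epsilon/8)$-fools every DNF with at most $5s/\epsilon$ terms, the learning task of the Main Theorem can be solved deterministically, with nonadaptive queries, in time $\mathsf{poly}(n,|\mathcal G|,w^w)$.*

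The generator hashes the variables into blocks. It fills the blocks independently from a small set that fools CNFs of width $\Theta(\log w)$. Generators of this shape appear in [MZ13] and in Lyu's work on $AC^0$ [Lyu22], which uses a PRG for general CNFs as an ingredient. Gheorghiu's Cartesian grid [Ghe27] is a randomized counterpart, with a truly random partition.

To analyze one block, we use the signed expansion of a restricted CNF from the recent depth-three lower bounds of OpenAI [OAI26] and Chukhin (see [LZ26, Lemma 3.1]). The difficulty is that the values outside the block are pseudorandom and depend on the hash function. Section 4.1 overcomes this, and is the main new part of the proof. We treat the error of a block as the erasure of every clause that touches it. We then compare a small-bias hash function with a pair of truly random ones. Other borrowed ideas are credited where they are used.

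# Chapter 2. Preliminaries

## 2.1 Formulas and distributions

We identify a formula with its $\{0,1\}$-valued function and with its set of satisfying assignments. The width of a term or clause is its number of variables. A formula has width $b$ if each of its terms or clauses has width at most $b$. The empty term is 1 and the empty clause is 0. A term of any width is a CNF of width one, and a product of width-$b$ CNFs is a width-$b$ CNF.

A multiset $\mathcal D$ is identified with the uniform distribution on it. We write $\mathcal D(F)$ for the mean of $F$ under $\mathcal D$, and $\mu(F)$ for its mean under the uniform distribution. We say that $\mathcal D$ $\delta$-fools $F$ if $|\mathcal D(F)-\mu(F)|\le\delta$.

We use the following case of the compression theorem of Lovett, Wu and Zhang.

**Theorem 2.1.1** ([LWZ20, Lemma 2.7]). *There is an absolute integer constant $c_0\ge1$ with the following property. Let $W\geq 1$, and let $T_1,\dots,T_m$ be terms of width at most $W$, with $T_m\equiv1$. Then some set of at most $2^{c_0W}$ indices contains $\min\{i:T_i(x)=1\}$ for all but a $2^{-W}$ fraction of inputs $x$.*

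## 2.2 Fourier transform

Let $\Sigma$ be a finite vector space over $\mathbb F_2$. Every $F:\Sigma^n\to\mathbb R$ can be written as $\sum_{\alpha\in\Sigma^n}\hat F(\alpha)\chi_\alpha$, where $\chi_\alpha(x)=(-1)^{\sum_v\langle\alpha_v,x_v\rangle}$. Let $|\alpha|$ be the number of $v$ with $\alpha_v\neq0$. Write $F^{\le k}$ for the part of the expansion with $|\alpha|\le k$, and $F^{>k}$ for the rest. When $\Sigma=\mathbb F_2$, we index characters by sets $S\subseteq[n]$.

The spectral norm $\|F\|_1=\sum_\alpha|\hat F(\alpha)|$ satisfies $\|FG\|_1\le\|F\|_1\|G\|_1$. The indicator of an affine subspace, such as a term, has spectral norm 1.

**Theorem 2.2.1** ([Man95]; see [O'D14, Section 4.4]). *There is a constant $c_1$ such that $\|F^{\le k}\|_1\le(c_1w)^k$ for every width-$w$ CNF $F$ and all $w,k\ge1$.*

**Theorem 2.2.2** (Hypercontractivity, [O'D14, Theorem 9.21]). *If $P:\{0,1\}^n\to\mathbb R$ has degree at most $r$ and $p\ge2$ is even, then $\mu(P^p)\le\big(p^r\mu(P^2)\big)^{p/2}$.*

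## 2.3 Biased distributions

A distribution $\mathcal D$ on $\{0,1\}^N$ is $\beta$-biased if $|\mathcal D(\chi_S)|\le\beta$ for all $S\ne\emptyset$. In that case it $\beta\|F\|_1$-fools every $F$. It is $(k,\beta)$-biased if the inequality holds whenever $1\le|S|\le k$.

**Theorem 2.3.1** ([NN93, AGHP92]). *There are $\beta$-biased multisets of size $\mathsf{poly}(N/\beta)$ and $(k,\beta)$-biased multisets of size $\mathsf{poly}(k\log N/\beta)$. Each can be listed deterministically in time polynomial in $N$ and its size bound.*

## 2.4 List decoding

**Theorem 2.4.1** ([GS99], with the root finding of [RR00]). *Given $N$ distinct points of $\mathbb F_q^2$ and an integer $t>\sqrt{nN}$, one can list all polynomials of degree at most $n$ that pass through at least $t$ of the points, deterministically and in time $\mathsf{poly}(n,N,q)$.*

# Chapter 3. Deterministic approximation of narrow CNFs

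This chapter constructs the set used inside each block. We reduce narrow CNFs to a family of tests small enough to enumerate.

## 3.1 Decomposition into regular sets

Fix $b\ge1$ and put $\theta=2^{-(c_0+1)b}$. A nonempty set $J\subseteq\{0,1\}^n$ is *regular* if it is a width-$b$ CNF and, for every term $T$ of width at most $b$, the probability $\Pr[T\mid J]$ is either zero or at least $\theta$.

Let $W$ be a positive multiple of $b$, and put

$$\ell=(c_0+1)W,\qquad K=b\ell/\theta,\qquad N=\lceil(b\ln(2K+1)+1)/\theta\rceil .$$

The splitting process and the point lists below are due to Li and Zhong [LZ26, Theorem 2.1]. We need bounds that do not depend on $n$. We obtain them from Theorem 2.1.1 and the random-order argument of Paturi, Pudlák and Zane [PPZ99]. Gheorghiu [Ghe27, Section 6.2] also uses short descriptions of narrow CNFs.

**Lemma 3.1.1.** *Every width-$b$ CNF $G$ contains a family of at most $2^{c_0W}$ disjoint regular sets, each of measure at least $2^{-\ell}$, with total measure at least $\mu(G)-2\cdot2^{-W}$.*

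*Proof.* Assume $G\ne\emptyset$, and build a binary tree with root $G$. If a node $J$ is not regular, choose a term $T$ of width at most $b$ with $0<\Pr[T\mid J]<\theta$. Give $J$ the *yes* child $J\wedge T$ and the *no* child $J\wedge\neg T$. Both are nonempty width-$b$ CNFs smaller than $J$.

Stop at regular nodes and at nodes reached by $W/b$ yes edges. The latter have measure less than $\theta^{W/b}=2^{-\ell}$. The leaves partition $G$.

List the leaves in depth-first order, visiting yes before no. Label each leaf by the conjunction of the terms on its yes edges. The labels have width at most $W$, and the last is empty.

A point $x\in G$ satisfies the label of its own leaf. It satisfies no earlier label, since the path to an earlier leaf takes a yes edge where $x$ takes the no edge. By Theorem 2.1.1, at most $2^{c_0W}$ leaves cover all of $G$ except for measure $2^{-W}$. Among these, discard the leaves of measure less than $2^{-\ell}$. This loses at most $2^{c_0W-\ell}=2^{-W}$, and the remaining leaves are regular. □

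Given a set $P$ of variables and a list of assignments to $P$, define their *closure* as follows. It contains $x$ if every term on at most $b$ variables of $P$ that is satisfied by $x$ is also satisfied by a listed assignment.

**Lemma 3.1.2.** *A regular set $J$ with $\mu(J)\ge2^{-\ell}$ is the closure of $N$ assignments to a set of at most $K$ variables.*

*Proof.* Call a term of width at most $b$ *forbidden* if it is disjoint from $J$. The complement of $J$ is the union of the minimal forbidden terms. Let $P$ be the set of variables that occur in these minimal terms.

For each $v\in P$, fix a minimal forbidden term containing $v$. Deleting the literal of $v$ gives a term that holds with probability at least $\theta$ on $J$. When it holds, it determines $x_v$.

Reveal a uniform point of $J$ one coordinate at a time, in a random order. With probability at least $1/b$, the variable $v$ comes last in its term. For such an order, the entropy of $x_v$ given the earlier coordinates is at most $1-\theta$. Averaging the chain rule over orders gives

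$$n-\ell\le\log|J|\le n-|P|\theta/b .$$

Hence $|P|\le K$.

There are at most $(2K+1)^b$ terms of width at most $b$ on $P$. Since $(2K+1)^be^{-\theta N}<1$, some $N$ points of $J$ meet all of those that are not forbidden. The closure of their restrictions to $P$ contains $J$. It also excludes every point that satisfies a minimal forbidden term, so it equals $J$. □

## 3.2 A small set that fools narrow CNFs

**Theorem 3.2.1.** *Let $w$ be sufficiently large, let $b=\lfloor\log w/(8c_0+8)\rfloor$, and let $\lambda$ be an integer with $\log w\le\lambda\le52w$. In deterministic time $\mathsf{poly}(n)\,2^{O(\lambda\sqrt w)}$ one can list a multiset $\mathcal Z$ of $2^{O(\lambda)}(\log n)^{O(1)}$ points of $\{0,1\}^n$ that $2^{-\lambda}$-fools every width-$b$ CNF.*

*Proof.* Let $W$ be the least multiple of $b$ that is at least $(c_0+1)(\lambda+1)+3$. Since $1/\theta\le w^{1/8}$, we have

$$\ell=O(\lambda),\qquad K=O(\lambda w^{1/8}\log w),\qquad N=O(w^{1/8}\log^2w).$$

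Let $q$ be the least power of two with $q\ge K^3$.

*Step 1: a lower bound on $q$ variables.* Let $\mathcal R$ list all closures of $N$ assignments to at most $K$ of the $q$ variables. Then

$$|\mathcal R|\le(q+1)^K2^{KN}=2^{O(\lambda\sqrt w)}.$$

Let $\Omega$ be a $K$-wise independent multiset of $q^K$ points of $\{0,1\}^q$, obtained by taking one bit of each value of a polynomial of degree less than $K$ over $\mathbb F_q$. Then $\Omega(J)=\mu(J)$ for all $J\in\mathcal R$.

Put $\gamma=2^{-\ell-1}$ and $M=\lceil\gamma^{-2}\log|\mathcal R|\rceil=2^{O(\lambda)}$. Choose $u^1,\dots,u^M\in\Omega$ in turn, with $u^t$ minimizing

$$\sum_{J\in\mathcal R}\ \prod_{i\le t}\big(1+\gamma(\mu(J)-J(u^i))\big).$$

A random choice from $\Omega$ leaves this sum unchanged in expectation, so it never exceeds $|\mathcal R|$. Using $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, we get for every $J\in\mathcal R$

$$\gamma\sum_{i\le M}(\mu(J)-J(u^i))-M\gamma^2\le\ln|\mathcal R| .$$

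Thus $\mathcal Z_0=\{u^1,\dots,u^M\}$ satisfies $\mathcal Z_0(J)\ge\mu(J)-2^{-\ell}$. The computation takes time $2^{O(\lambda\sqrt w)}$ in exact rational arithmetic. By Lemmas 3.1.1 and 3.1.2, every width-$b$ CNF $G$ on $q$ variables satisfies

$$\mathcal Z_0(G)\ge\mu(G)-2\cdot 2^{-W}-2^{c_0W-\ell}=\mu(G)-3\cdot2^{-W}.\tag{3.1}$$

*Step 2: a lower bound on $n$ variables.* Put $t=\lceil(\ell+2)/\log K\rceil$ and $\beta=K^{-3t}=2^{-O(\lambda)}$. Draw a map $a:[n]\to[q]$ from a $(K\log q,\beta)$-biased multiset of strings of length $n\log q$. Independently draw $y\in\{0,1\}^n$ from a $(K,\beta)$-biased multiset. For $u\in\{0,1\}^q$, define

$$z_v=u_{a(v)}\oplus y_v .$$

Let $\mathcal Z$ be the distribution of $z$ for an independent $u\sim\mathcal Z_0$. It has the stated size and construction time.

First suppose that $u$ is uniform. Let $J$ be a Boolean function of a set $P$ of at most $K$ variables. Fix $a$ and a nonempty $S\subseteq P$. The mean of $\chi_S(z)$ is zero unless every fiber of $a$ contains an even number of elements of $S$. In that case its absolute value is at most $\beta$. So $J$ is fooled with error at most $\beta\,2^{|P|-|a(P)|}$.

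If $|P|-|a(P)|\ge t$, then $t$ elements of $P$ each collide with a smaller element of $P$. There are at most $K^{2t}$ choices of these pairs. Each choice imposes $t\log q$ independent linear equations, which hold with probability at most $q^{-t}+\beta\le2K^{-3t}$. Hence, over the choice of $a$ as well, the error for $J$ is at most

$$2K^{-t}+\beta2^t\le3K^{-t}\le2^{-\ell}.$$

Lemmas 3.1.1 and 3.1.2 now give $\mathbb E[G(z)]\ge\mu(G)-3\cdot2^{-W}$ for every width-$b$ CNF $G$, when $u$ is uniform. For fixed $a$ and $y$, the function $G(z)$ is a width-$b$ CNF in $u$. By (3.1),

$$\mathcal Z(G)\ge\mu(G)-6\cdot2^{-W}\ge\mu(G)-2^{-\lambda}.\tag{3.2}$$

*Step 3: the upper bound.* Write $G=\prod_i(1-T_i)$. Its complement is the disjoint union of the width-$b$ CNFs $T_i\prod_{j<i}(1-T_j)$. Append the empty term to the list $(T_i)$, and apply Theorem 2.1.1 with width bound $\lambda+1\geq b$. It shows that at most $2^{c_0(\lambda+1)}$ of these CNFs cover the complement except for measure $2^{-\lambda-1}$. Applying the first inequality of (3.2) to each gives

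$$\mathcal Z(1-G)\ge\mu(1-G)-2^{-\lambda-1}-6\cdot2^{c_0(\lambda+1)-W}\ge\mu(1-G)-2^{-\lambda}.\qquad\square$$

# Chapter 4. Deterministic approximation of the mean of a DNF

We now prove Main Lemma 1. In this chapter we may assume that $w$ exceeds a sufficiently large absolute constant, by increasing it if necessary. Take $b$ as in Theorem 3.2.1, and set

$$L=\lceil\log(w/\epsilon)\rceil,\qquad d=\left\lceil\frac{12L}{b\log b}\right\rceil,\qquad\delta=2^{-26L}.$$

Let $B$ be the least power of two with $B\ge w/\sqrt b$. Then

$$\log w\le L\le2w,\qquad B\le w,\qquad d\le w,\qquad w/B\le\sqrt b,\qquad d\sqrt b\le L.\tag{4.1}$$

Identify $\Sigma=\mathbb F_2^{\log B}$ with $[B]$. Let $\mathcal Z$ be the multiset of Theorem 3.2.1 with $\lambda=26L$, so that it $\delta$-fools width-$b$ CNFs. Let $\mathcal H$ be a $w^{-Cwd}$-biased multiset in $\Sigma^n$, where $C$ is an absolute constant fixed in Lemma 4.1.3. We view its elements as maps $h:[n]\to\Sigma$, and call the sets $h^{-1}(j)$ *blocks*.

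**The generator.** Draw $h\sim\mathcal H$ and $z^1,\dots,z^B\sim\mathcal Z$ independently, and output the string $x$ with $x_v=z^{h(v)}_v$. Let $\mathcal G$ be the multiset of all outputs.

## 4.1 Comparison with the uniform distribution

Let $U\subseteq[n]$ and $A\subseteq\Sigma$. We say that $U$ is *$A$-good for $h$* if the values $h(v)$, for $v\in U$, avoid $A$ and no symbol occurs among them more than $b$ times. We say that $U$ is *$A$-good for a pair $(g,g')$* of maps if the same holds for the $2|U|$ values $g(v),g'(v)$ taken together.

Subsets of good sets are good. A set that is good for $(g,g')$ is good for $g$.

The first lemma replaces the pseudorandom blocks by uniform ones.

**Lemma 4.1.1.** *Fix $h$ and $I\subseteq\Sigma$. Let $X$ be a random string with independent blocks, drawn from $\mathcal Z$ for $j\in I$ and uniform for $j\notin I$. Let $T$ be a term with variable set $V$, and let $G$ be a CNF of any width. Let $G^A$ consist of the clauses of $G$ whose variable sets are $A$-good for $h$. Then*

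$$\mathbb E[T(X)G(X)]\le\sum_{A\subseteq I}\delta^{|A|}\,2^{|V\cap h^{-1}(A)|}\,\mu(TG^A).$$

*Proof.* We have $G\le G^{\emptyset}$. Consider a block $j\in I$ and a set $A$ not containing $j$, and fix all variables outside that block. Then $TG^A$ becomes a width-$b$ CNF.

Let $T'$ be the part of $T$ outside the block. The value of $T'G^{A\cup\{j\}}$ is already fixed. If it is zero, the restricted $TG^A$ is identically zero. Taking expectations over block $j$ only, we get

$$\mathbb E_{\mathcal Z}[TG^A]\le\mathbb E_{\rm unif}[TG^A]+\delta\,T'G^{A\cup\{j\}}
=\mathbb E_{\rm unif}\Big[TG^A+\delta\,2^{|V\cap h^{-1}(j)|}\,TG^{A\cup\{j\}}\Big].$$

Apply this to the blocks of $I$ one after another. □

To replace the hash function, we need Theorem 2.2.1 over the alphabet $\Sigma$.

**Lemma 4.1.2.** *Let $F:\Sigma^n\to\{0,1\}$ be a conjunction of conditions that each depend on at most $w$ coordinates. Then $\|F^{\le k}\|_1\le(2c_1wB)^k$ for all $k\ge1$.*

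*Proof.* For $g,g'\in\Sigma^n$ and $\xi\in\{0,1\}^n$, let $g^\xi$ agree with $g$ where $\xi_v=0$ and with $g'$ elsewhere. The function $F_{g,g'}(\xi)=F(g^\xi)$ is a width-$w$ CNF.

Let $\alpha$ have support $S$, and let $g,g'$ be uniform and independent. The mean of $\chi_\alpha(g)F(g^\xi)$ is $\hat F(\alpha)$ if $\xi$ vanishes on $S$, and is zero otherwise. Hence

$$\hat F(\alpha)=2^{|S|}\,\mathbb E_{g,g'}\big[\chi_\alpha(g)\widehat{F_{g,g'}}(S)\big].$$

At most $B^{|S|}$ vectors $\alpha$ have support $S$. Sum the absolute values over $|S|\le k$ and apply Theorem 2.2.1. □

The next lemma bounds an indicator by the square of a polynomial, as in [Baz09, Raz09]. The decay of its high degree part comes from symmetrizing with a second sample, a device that goes back to Vapnik and Chervonenkis [VC71].

**Lemma 4.1.3.** *Let $V\subseteq[n]$ have size at most $wd$, and let $\phi:\Sigma^n\to[0,2^{wd}]$ depend only on the coordinates in $V$. Let $U_1,\dots,U_r\subseteq[n]\setminus V$ have size at most $w$, where $r\le2^w$. Fix $A\subseteq\Sigma$. Let $\nu$ be the probability that no $U_i$ is $A$-good for a pair $(g,g')$ of independent uniform maps. If $C$ is a large enough absolute constant, then*

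$$\mathbb E_{h\sim\mathcal H}\big[\phi(h)\,\mathbf 1[\text{no }U_i\text{ is }A\text{-good for }h]\big]\le2\mu(\phi)\,\nu+2^{-12wd}.$$

*Proof.* Put $k=17wd$. Let $\Gamma_i(g)$ indicate that $U_i$ is $A$-good for $g$. Define

$$F_i(g)=\Pr_{g'}[\text{none of }U_1,\dots,U_i\text{ is }A\text{-good for }(g,g')],\qquad\Psi_i=F_{i-1}-F_i .$$

Then $F_0=1$ and $\mu(F_r)=\nu$. Also $\Psi_i(g)=\mathbb E_{g'}[\Phi_i(g,g')]$, where $\Phi_i$ indicates that $U_i$ is the first set that is $A$-good for the pair. In particular $\Gamma_i\Psi_i=\Psi_i$.

The function $\Phi_i$ is invariant under swapping $g(v)$ with $g'(v)$, for any single $v$. Its coefficient at $(\alpha,0)$ is $\hat\Psi_i(\alpha)$. Swaps carry $(\alpha,0)$ to $2^{|\alpha|}$ distinct indices, all with the same coefficient. The two components of each such index sum to $\alpha$, so different $\alpha$ give disjoint sets of indices. Parseval's identity gives $\sum_\alpha2^{|\alpha|}\hat\Psi_i(\alpha)^2\le1$, and therefore

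$$\mu\big((\Psi_i^{>k})^2\big)\le2^{-k}.$$

Now define

$$R=1-\sum_{i=1}^r\Gamma_i\Psi_i^{\le k}=F_r+\sum_{i=1}^r\Gamma_i\Psi_i^{>k}.$$

By the first expression, $R(h)=1$ whenever no $U_i$ is $A$-good for $h$. So the expectation in the lemma is at most $\mathcal H(\phi R^2)$.

By the second expression and $F_r^2\le F_r$, we have $\mu(R^2)\le2\nu+2r^22^{-k}$. The functions $\phi$ and $R$ depend on disjoint coordinates, so

$$\mu(\phi R^2)\le2\mu(\phi)\nu+2^{wd+2w+1-k}\le2\mu(\phi)\nu+2^{-12wd-1}.$$

Each $F_i$ is an average over $g'$ of functions to which Lemma 4.1.2 applies. Thus $\|\Psi_i^{\le k}\|_1\le2(2c_1wB)^k$. Counting coefficients gives $\|\Gamma_i\|_1\le B^w$ and $\|\phi\|_1\le(2B)^{wd}$. Hence $\|\phi R^2\|_1\le w^{O(wd)}$. For large $C$, the multiset $\mathcal H$ therefore $2^{-12wd-1}$-fools $\phi R^2$. □

## 4.2 Restriction to one block

Let $T_1,\dots,T_m$ be terms with variable sets $V_1,\dots,V_m$ of size at most $w$, where $m\le2^w$. Put $F_{<i}=\prod_{i'<i}(1-T_{i'})$ and $F=F_{<m+1}$.

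A partial assignment $\rho$ *satisfies* a term if it sets all its literals to true. A term is *wide* under $\rho$ if it is consistent with $\rho$ and has more than $b$ unassigned variables.

Fix $S\subseteq[n]$ and an assignment $\rho_0$ to $[n]\setminus S$. A *chain* of length $t\ge0$ is a sequence $i_1>\dots>i_t$ such that, for $l=1,\dots,t$:

- $T_{i_l}$ is wide under $\rho_{l-1}$. We write $Q_l$ for its set of unassigned variables, and $\rho_l$ for the extension of $\rho_{l-1}$ to $Q_l$ that satisfies it.
- $\rho_l$ satisfies no $T_i$ with $i<i_l$.

Prefixes of chains are chains. The following expansion is the one underlying [OAI26] and [LZ26, Lemma 3.1].

**Lemma 4.2.1.** *The restriction of $F$ by $\rho_0$ is a sum of width-$b$ CNFs with coefficients $\pm1$, one for each chain.*

*Proof.* Put $i_0=m+1$. We show, by downward induction on $t$, that for each chain $(i_1,\dots,i_t)$ the restriction of $F_{<i_t}$ by $\rho_t$ is such a sum. It has one summand for each chain that extends the given one, including itself.

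Restrict everything by $\rho_t$. Let $P$ be the product of $1-T_i$ over those $i<i_t$ for which $T_i$ is not wide. This is a width-$b$ CNF. On a point of $P$, the first satisfied term below $i_t$, if there is one, is wide. Hence

$$F_{<i_t}=P-\sum_{i<i_t,\ T_i\text{ wide}}P\,T_i\,F_{<i}.$$

In the summand for $i$, we may further restrict $F_{<i}$ by the assignment that satisfies $T_i$. If the extended assignment satisfies an earlier term, the summand is zero. Otherwise $(i_1,\dots,i_t,i)$ is a chain and the induction hypothesis applies. Multiplication by $PT_i$ preserves width $b$. □

For $0\le j\le B$, define $X^j$ by drawing $h\sim\mathcal H$, filling blocks $1,\dots,j$ uniformly, and filling the other blocks independently from $\mathcal Z$. Thus $X^0\sim\mathcal G$, and $X^B$ is uniform.

**Lemma 4.2.2.** *Fix $j\in[B]$. Let $S=h^{-1}(j)$, and let $\rho_0$ be the part of $X^j$ outside $S$. For $1\le t\le d$, the expected number $N_t$ of chains of length $t$ satisfies*

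$$N_t\le8\,b^{-bt/3}+2^{-4L}.$$

*Proof.* A *marked sequence* $\pi$ consists of indices $i_1>\dots>i_t$ of jointly satisfiable terms, together with sets

$$Q_l\subseteq V_{i_l}\setminus(V_{i_1}\cup\dots\cup V_{i_{l-1}}),\qquad|Q_l|>b .$$

Every chain, with its sets $Q_l$, is a marked sequence. There are at most $4^{wd}$ marked sequences.

Write $T_\pi=\prod_lT_{i_l}$, $V_\pi=\bigcup_lV_{i_l}$ and $Q_\pi=\bigcup_lQ_l$. The *type* of $\pi$ records, for each $l$, the positions that $Q_l$ occupies in the increasing enumeration of $V_{i_l}$. An index $i$ is a *rival* of $\pi$ if, for some $l$,

$$i<i_l\quad\text{and}\quad V_i\cap(Q_{l+1}\cup\dots\cup Q_t)=\emptyset .$$

*Step 1: making the input uniform.* Fix $h$, and suppose that $\pi$ is a chain for $\rho_0$. Then $S\cap V_\pi=Q_\pi$. Since block $j$ is uniform, $X^j$ satisfies $T_\pi$ with conditional probability $2^{-|Q_\pi|}$.

When it does, it satisfies no $T_i$ for which $i$ is a rival and $V_i\setminus V_\pi$ misses $S$. Indeed, for the corresponding $l$ we would have $V_i\cap S\subseteq Q_1\cup\dots\cup Q_l$. Then $\rho_l$ would satisfy $T_i$, contrary to the definition of a chain.

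Let $G$ have one clause for each rival $i$ such that $T_i$ is consistent with $T_\pi$ and $V_i\setminus V_\pi$ misses $S$. The clause is the negation of the part of $T_i$ outside $V_\pi$. We have shown that

$$\Pr[\pi\text{ is a chain}\mid h]\le\mathbf 1[Q_\pi\subseteq S]\,2^{|Q_\pi|}\,\mathbb E[T_\pi(X^j)G(X^j)\mid h].$$

For $A\subseteq\Sigma\setminus\{j\}$ and $x\in\{0,1\}^n$, put $A^+=A\cup\{j\}$ and

$$\phi_{\pi,A}(h)=\mathbf 1[Q_\pi\subseteq h^{-1}(j)]\;2^{|Q_\pi|+|V_\pi\cap h^{-1}(A)|},$$

$$\mathcal U_{\pi,x}=\{V_i\setminus V_\pi:\ i\text{ is a rival of }\pi,\ T_i(x)=1\}.$$

Since $j\notin A$, we have $\phi_{\pi,A}\le2^{wd}$. Lemma 4.1.1 gives, for uniform $x$,

$$N_t\le\mathbb E_x\sum_{A\not\ni j}\delta^{|A|}\sum_{\pi:\,T_\pi(x)=1}\mathbb E_{h\sim\mathcal H}\Big[\phi_{\pi,A}(h)\,\mathbf 1[\text{no set in }\mathcal U_{\pi,x}\text{ is }A^+\text{-good for }h]\Big].\tag{4.2}$$

We bound the expression inside $\mathbb E_x$ for each fixed $x$.

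By (4.1), $LB\ge wd$. So the sets with $|A|\ge B/2$ contribute at most

$$2^B\,\delta^{B/2}\,4^{wd}\,2^{wd}\le2^{-9wd}.$$

From now on assume $|A|<B/2$, so that $|A^+|\le B/2$.

*Step 2: making the hash function uniform.* Let $\nu_{\pi,A}$ be the probability that no set in $\mathcal U_{\pi,x}$ is $A^+$-good for a uniform pair $(g,g')$. We have

$$\mu(\phi_{\pi,A})\le(2/B)^{|Q_\pi|}(1+|A|/B)^{tw}\le(2/B)^{|Q_\pi|}\,4^{|A|t\sqrt b}.$$

By Lemma 4.1.3, the expectation over $h$ in (4.2) is at most

$$2\,(2/B)^{|Q_\pi|}\,4^{|A|t\sqrt b}\,\nu_{\pi,A}+2^{-12wd}.\tag{4.3}$$

There are at most $2^{3wd}$ pairs $(\pi,A)$, so the additive errors sum to at most $2^{-9wd}$.

*Step 3: summing over one type.* Fix $A$ and a type. Consider the marked sequences $\pi$ of that type with $T_\pi(x)=1$. Let $E_\pi$ be the event, over uniform $(g,g')$, that every $V_{i_l}$ is $A^+$-good and no set in $\mathcal U_{\pi,x}$ is $A^+$-good.

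These events are disjoint. To see this, take $\pi\ne\pi'$. They have the same type, so their indices differ somewhere. Let $l$ be the largest position where they differ, and say $i'_l<i_l$. Their marked sets agree at all later positions, and these sets miss $V_{i'_l}$. So $i'_l$ is a rival of $\pi$, and $V_{i'_l}\setminus V_\pi\in\mathcal U_{\pi,x}$. Under $E_{\pi'}$ this set is good, so $E_\pi$ fails.

The two conditions defining $E_\pi$ concern disjoint coordinates, so they are independent. The second has probability $\nu_{\pi,A}$.

For the first, use $1-y\ge4^{-y}$ on $[0,1/2]$. All values of $g$ and $g'$ on $V_\pi$ avoid $A^+$ with probability at least

$$(1-|A^+|/B)^{2tw}\ge16^{-(|A|+1)t\sqrt b}.$$

Given this, the values are independent and uniform on at least $B/2$ symbols. The conditional probability that some symbol occurs more than $b$ times on some $V_{i_l}$ is at most

$$tB\binom{2w}{b+1}(2/B)^{b+1}\le w^2(11/\sqrt b)^b\le1/2,$$

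because $b=\Theta(\log w)$ and $w$ is large. Since $\sum_\pi\Pr[E_\pi]\le1$, it follows that

$$\sum_{\pi}\nu_{\pi,A}\le2\cdot16^{(|A|+1)t\sqrt b}.\tag{4.4}$$

*Step 4: summing over types and over $A$.* The type determines $|Q_\pi|$. The sum of $(2/B)^{|Q_\pi|}$ over all types is at most

$$\Big(\sum_{r>b}\binom wr(2/B)^r\Big)^t\le\Big(\sum_{r>b}(6/\sqrt b)^r\Big)^t\le(6/\sqrt b)^{bt}.$$

By (4.1) we also have

$$\sum_A\big(\delta\,64^{t\sqrt b}\big)^{|A|}\le(1+2^{-20L})^B\le2 .$$

Substituting (4.3) and (4.4) into (4.2) gives

$$N_t\le8\Big(16^{\sqrt b}(6/\sqrt b)^b\Big)^t+2\cdot2^{-9wd}\le8\,b^{-bt/3}+2^{-4L},$$

where the last step uses that $b$ is large and $L\le2w$. □

## 4.3 The generator

**Theorem 4.3.1** (Main Lemma 1 restated). *The multiset $\mathcal G$ $\epsilon$-fools every DNF with at most $s$ terms, and it can be listed deterministically in time $\mathsf{poly}(n)\,2^{O(\Lambda)}$.*

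*Proof.* First let $F$ be the negation of such a DNF of width $w$. Compare $X^{j-1}$ with $X^j$, conditioning on $h$ and on the values outside block $j$. These have the same joint distribution in both strings.

By Lemma 4.2.1, the conditional means of $F$ differ by at most $\delta$ times the number of chains. They also differ by at most 1. Use the second bound if there is a chain of length $d$, and the first otherwise.

We have $N_0=1$. Lemma 4.2.2 gives $N_t\le1$ for $1\le t\le d$, and by the choice of $d$ it gives $N_d\le9\cdot2^{-4L}$. Thus

$$\big|\mathbb E[F(X^{j-1})]-\mathbb E[F(X^j)]\big|\le\delta\sum_{t<d}N_t+N_d\le10\cdot2^{-4L}.$$

Summing over $j$ shows that $\mathcal G$ fools $F$ with error at most $10w\,2^{-4L}\le\epsilon/2$.

For a DNF $f$ of any width, use the sandwich of [Oh20, Lemma 2.1.29]. Obtain $f_-$ by deleting the terms wider than $w$, and $f_+$ by shortening them to width $w$. Then $f_-\le f\le f_+$ and $\mu(f_+)-\mu(f_-)\le s2^{-w}\le\epsilon/2$. Since $\mathcal G$ $(\epsilon/2)$-fools both, it $\epsilon$-fools $f$.

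It remains to bound the cost.

- Since $d\log w=O(\log w+L/\log\log w)$, we have $|\mathcal H|\le\mathsf{poly}(n)\,2^{O(\Lambda)}$.
- We have $|\mathcal Z|^B\le2^{O(wL/\sqrt b)}(\log n)^{O(w)}$. Here $wL/\sqrt b=O(\Lambda)$, and $(\ln n)^w\le w!\,n$.
- Constructing $\mathcal Z$ takes time $\mathsf{poly}(n)\,2^{O(L\sqrt w)}$, and $L\sqrt w=O(\Lambda)$.

So all $|\mathcal H|\,|\mathcal Z|^B$ outputs can be listed in the stated time. □

# Chapter 5. Deterministic learning of DNF

We now prove Main Lemma 2. Again $w=\lceil\log(16s/\epsilon)\rceil$. Let $f$ be the target, put $\bar f=1-f$, and let $\mathcal G$ be any multiset that $(\epsilon/8)$-fools DNFs with at most $5s/\epsilon$ terms.

Let $q$ be the least power of two with $q\ge n\,w^{C'w}$, for a large absolute constant $C'$. Identify $\mathbb F_q$ with $\mathbb F_2^{\log q}$. Following [AGHP92], for $a,c\in\mathbb F_q$ define $y(a,c)\in\{0,1\}^n$ by $y(a,c)_v=\langle a^{v-1},c\rangle$. Then

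$$\chi_S(y(a,c))=(-1)^{\langle P_S(a),c\rangle},\qquad\text{where }P_S(X)=\sum_{v\in S}X^{v-1}.$$

For $S\neq\emptyset$, the polynomial $P_S$ has fewer than $n$ roots. So these strings are $\gamma$-biased for $\gamma=w^{-C'w}$.

The learner queries $f$ at every point of the multiset

$$\mathcal D=\{x\oplus y(a,c):x\in\mathcal G,\ a,c\in\mathbb F_q\}$$

and nowhere else. This multiset is $\gamma$-biased. It also $(\epsilon/8)$-fools DNFs with at most $5s/\epsilon$ terms, since that class is closed under shifts.

## 5.1 Finding large correlations

The following is the standard decoder for a Reed–Solomon code concatenated with the Hadamard code; see [GS00].

**Lemma 5.1.1.** *Let $\eta=(16w)^{-w}$. Given the values of $F:\{0,1\}^n\to[-1,1]$ on $\mathcal D$, one can list all $S$ with $|\mathcal D(F\chi_S)|\ge\eta$ in deterministic time $\mathsf{poly}(|\mathcal G|,q)$.*

*Proof.* For each $x\in\mathcal G$ and $a,u\in\mathbb F_q$, compute

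$$\psi_x(a,u)=\mathbb E_c\big[F(x\oplus y(a,c))(-1)^{\langle u,c\rangle}\big].$$

Keep the pairs $(a,u)$ with $|\psi_x(a,u)|\ge\eta/2$. By Parseval's identity, at most $4q/\eta^2$ pairs are kept for each $x$.

Suppose $|\mathcal D(F\chi_S)|\ge\eta$. Then $\mathbb E_a|\psi_x(a,P_S(a))|\ge\eta$ for some $x$. Since $|\psi_x|\le1$, the polynomial $P_S$ passes through at least $\eta q/2$ of the pairs kept for $x$.

For large $C'$ we have $q>16n/\eta^4$, so $\eta q/2>\sqrt{4nq/\eta^2}$. Theorem 2.4.1, applied for each $x$, therefore finds $P_S$. Finally, check each resulting set directly on $\mathcal D$. □

## 5.2 Finding candidate terms

For a term $\sigma$ of width $|\sigma|\le w$, put

$$\kappa(\sigma)=2^{|\sigma|}\,\mathcal D(\sigma\bar f).$$

Call $\sigma$ *safe* if $\kappa(\sigma)\le4^{-w}$. If $\sigma$ is not safe, call a set $S$ *heavy for $\sigma$* if it is disjoint from the variables of $\sigma$, satisfies $1\le|S|\le w-|\sigma|$, and

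$$2^{|\sigma|}\,|\mathcal D(\sigma\bar f\chi_S)|\ge\kappa(\sigma)\,(2w)^{-|S|}.$$

A heavy set has $|\mathcal D(\sigma\bar f\chi_S)|\ge\eta$, so Lemma 5.1.1 finds all heavy sets.

**Lemma 5.2.1.** *Let $T$ be a term of $f$ of width at most $w$, and let $\sigma$ be a subterm of $T$ that is not safe. Then some set of variables of $T$ is heavy for $\sigma$.*

*Proof.* Let $V$ be the set of variables of $T$ that are not in $\sigma$. Then $T=2^{-|V|}\sigma\sum_{S\subseteq V}\pm\chi_S$, and $T\bar f\equiv0$. Taking means over $\mathcal D$ and isolating $S=\emptyset$ gives

$$\kappa(\sigma)\le\sum_{\emptyset\ne S\subseteq V}2^{|\sigma|}\,|\mathcal D(\sigma\bar f\chi_S)| .$$

If none of these sets were heavy, the right side would be at most $\kappa(\sigma)\big((1+\frac1{2w})^w-1\big)<\kappa(\sigma)$. □

The next proof carries out the usual argument for the level-$k$ inequality [O'D14, Section 9.5] on the sample $\mathcal D$.

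**Lemma 5.2.2.** *If $\sigma$ is not safe and $1\le r\le w$, then fewer than $(100w^3)^r$ sets of size $r$ are heavy for $\sigma$.*

*Proof.* Suppose that there are $N=(100w^3)^r$ such sets. Let $P$ be the sum of their characters, each multiplied by the sign of its correlation $\mathcal D(\sigma\bar f\chi_S)$. Put $p=2\lceil w/r\rceil$, so that $p\le2w$ and $pr\le4w$. Write $\kappa=\kappa(\sigma)$. Hölder's inequality gives

$$N\kappa\,(2w)^{-r}\le2^{|\sigma|}\,\mathcal D(\sigma\bar fP)\le\kappa^{1-1/p}\big(2^{|\sigma|}\,\mathcal D(\sigma P^p)\big)^{1/p}.$$

The functions $\sigma$ and $P$ use disjoint variables, and $\|\sigma P^p\|_1\le N^p\le(100w^3)^{4w}$. For large $C'$, the bias of $\mathcal D$ and Theorem 2.2.2 give

$$2^{|\sigma|}\,\mathcal D(\sigma P^p)\le\mu(P^p)+2^w\gamma N^p\le2\,(p^rN)^{p/2}.$$

Also $\kappa^{-1/p}\le4^{w/p}\le2^r$. Together these give $N\le(4w)^r\sqrt{2p^rN}$. So $N\le2(32w^3)^r$, a contradiction. □

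**Lemma 5.2.3.** *In deterministic time $\mathsf{poly}(n,|\mathcal G|,w^w)$ one can compute a list $\mathcal L$ of safe terms that contains a subterm of every term of $f$ of width at most $w$.*

*Proof.* Grow a tree from the empty term. If the current term $\sigma$ is safe, add it to $\mathcal L$. Otherwise create one child for each heavy set $S$ and each assignment to $S$, by adding those literals to $\sigma$. By Lemma 5.2.1, for each term of $f$ of width at most $w$, some path stays among its subterms and ends at a safe one.

By Lemma 5.2.2, a node has at most $(200w^3)^r$ children that are wider by $r$. There are at most $2^u$ ways to write $u$ as an ordered sum of positive integers. So the tree has at most $(400w^3)^u$ nodes of width $u$, and $w^{O(w)}$ nodes in all. Each is processed using Lemma 5.1.1. □

## 5.3 Building the hypothesis

*Proof of Main Lemma 2.* As in [Ver90], we cover the positive examples greedily. Put $t=\lceil s\ln(8/\epsilon)\rceil$, and note that $s+t\le5s/\epsilon$. Start with $g\equiv0$. In each of $t$ rounds, add to $g$ a term of $\mathcal L$ that covers the most points of $\mathcal D$ with $f=1$ and $g=0$, counted with multiplicity. If $\mathcal L$ is empty, keep $g\equiv0$.

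The terms of $f$ wider than $w$ cover at most an $s(2^{-w}+\gamma)\le\epsilon/8$ fraction of $\mathcal D$. By Lemma 5.2.3, all other positive points are covered by at most $s$ terms of $\mathcal L$. So while $\mathcal D(f(1-g))$ exceeds $\epsilon/8$, each round multiplies the excess by at most $1-1/s$. At the end,

$$\mathcal D(f(1-g))\le\epsilon/8+e^{-t/s}\le\epsilon/4 .$$

Every chosen term is safe, so $\mathcal D(\bar fg)\le t\,4^{-w}\le\epsilon/8$. Hence $f$ and $g$ disagree on at most a $3\epsilon/8$ fraction of $\mathcal D$.

Finally,

$$\mathbf 1[f\ne g]=2(f\vee g)-f-g .$$

Each of $f\vee g$, $f$ and $g$ is a DNF with at most $5s/\epsilon$ terms, so each is $(\epsilon/8)$-fooled by $\mathcal D$. The error of $g$ under the uniform distribution is therefore at most $3\epsilon/8+4\epsilon/8<\epsilon$. □

**Theorem 5.3.1** (Main Theorem restated). *A DNF with at most $s$ terms can be learned to error $\epsilon$ under the uniform distribution, deterministically and from nonadaptive membership queries, in time $\mathsf{poly}(n)\,2^{O(\Lambda)}$. The hypothesis is a DNF with at most $\lceil s\ln(8/\epsilon)\rceil$ terms.*

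*Proof.* Apply Main Lemma 1 with $\lceil5s/\epsilon\rceil$ terms and error $\epsilon/8$. This changes $w$ and $\Lambda$ by at most constant factors. Then apply Main Lemma 2, noting that $w^w\le2^\Lambda$. □

When $s$ and $1/\epsilon$ are at most $\mathsf{poly}(n)$, we may take $s\ge n$, so that $w=\Theta(\log n)$. This gives the running time stated in the abstract.

# Chapter 6. Conclusions

With membership queries under the uniform distribution, DNFs of polynomial size can be learned deterministically in time $n^{O(\log\log n)}$ at inverse-polylogarithmic error, and in time $n^{o(\log n)}$ at inverse-polynomial error. For $\epsilon\geq 1/\mathsf{poly}(n)$, the running time that [Oh20] derived from an ideal generator therefore holds without that assumption.

We do not reach the polynomial time of Jackson's randomized algorithm. As noted in Section 1.1, doing so even at constant error would give hitting sets of polynomial size for CNFs of constant density. Two steps of our proof cost $w^{O(w)}$ at constant error: the hash function in Lemma 4.1.3 and the list of candidate terms in Lemma 5.2.3. A hypothesis that is not a DNF, such as that of [Ghe27], might avoid the second cost. For the first, it would be interesting to know whether, for $d=1$, a family of $\mathsf{poly}(n)\,2^{O(w)}$ hash functions satisfying Lemma 4.1.3 can be constructed efficiently.
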